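# Convergence without Monotonicity in Hilbert Spaces: A Dichotomy up to Compact Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a solution of a variational inequality that is also a fixed point of a nonexpansive mapping and a zero of a sum of two monotone mappings. The operator $A$ of the inequality acts on a separable Hilbert space and is continuous and bounded on bounded sets. A method may use complete knowledge of $A$, and it evaluates the other data to any positive tolerance.

If the space is a countable union of sets along which $A$ is pseudomonotone in the sense of Brezis, one method converges strongly whenever a common solution exists. Otherwise, after some arbitrarily small compact affine perturbation of $A$, no method converges even weakly to the common solution on all instances that have exactly one, and no Borel formula gives that solution.

No perturbation is needed for linear operators. For these, a convergent method exists exactly when $A$ is monotone plus compact, even if the dual inequality is assumed solvable. For a fixed inequality, we also show that a method converging to the nearest common solution, whenever it is unique, exists exactly when the solution set of the inequality is weakly sequentially closed.

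**MSC:** 47J20; 47J25; 47H05; 03E15

**Keywords:** variational inequalities; fixed points; pseudomonotone operators; strong convergence; projection methods; Borel selections

## 1. Introduction

In what follows, $H$ is a real, separable, infinite-dimensional Hilbert space, and $A:H\to H$ is continuous and bounded on bounded sets. For a nonempty closed convex set $C$, the variational inequality and its dual have the solution sets
$$SOL(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},$$
$$SOL_D(C,A)=\{x\in C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in C\}.$$
Let $S:C\to C$ be nonexpansive, with fixed point set $F(S)$. Let $B:C\to H$ be $\beta$-inverse strongly monotone, and let $M$ be maximal monotone with domain in $C$. The common solution problem asks for a point of
$$\Theta=SOL(C,A)\cap F(S)\cap(B+M)^{-1}(0).$$

For monotone Lipschitz $A$, the hybrid method of Gu and Lu [2] converges strongly to the point $P_\Theta x_1$ of $\Theta$ nearest to the starting point. For the inequality alone, Ye and He [3] showed in $\mathbb R^n$ that monotonicity can be replaced by $SOL_D(C,A)\neq\emptyset$. Under this condition there are now methods for set-valued operators [4] and a polynomial-time algorithm [5].

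Arunchai, Plubtieng and Seangwattana [1] combined the methods of [2] and [3]. Their Theorem 3.1 asserts strong convergence to $P_\Theta x_1$ for Lipschitz $A$, provided that $SOL_D(C,A)$ and $\Theta$ are each nonempty. This is attractive because the substitute for monotonicity does not involve $S$, $B$ or $M$.

The assertion fails, however, because the half-spaces of that method need not contain $\Theta$. Take $C=[-1,1]\subset\mathbb R$, $Ax=x^2$, $S=B=0$, and let $M$ be the normal cone operator of $C$. Then $SOL_D(C,A)=\{-1\}$ and $\Theta=\{0\}$. From $x_1=-1/2$, the first half-space already excludes $0$.

The question behind [1] remains: *which assumption on $A$ alone allows some method to find a common solution?* We obtain three answers. Methods are understood as in Definition 2.1, so they may use complete knowledge of $A$.

1. A strongly convergent method exists for every compact affine perturbation of $A$ if and only if $A$ is *countably pseudomonotone* (Definition 2.2). Otherwise some arbitrarily small perturbation defeats all methods, even for weak convergence and unique solutions. It also defeats all Borel procedures, including those that use randomization or nested limits (Theorem 3.1).
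2. Fix $C$ and $A$. Convergence to $P_\Theta x_1$, for every $x_1\in H$ for which this point is uniquely defined, is achievable if and only if $SOL(C,A)$ is weakly sequentially closed (Theorem 3.2).
3. No perturbation is needed for linear operators, superposition operators, or scalar operators of the form $-\operatorname{div}a(\nabla\,\cdot)$. In particular, no method achieves the conclusion of [1] under the hypotheses of [1], already for $A=-I$ (Corollaries 3.5 and 3.6).

The closest earlier result we know is due to Ernst and Théra [7]. They proved that the inequalities of a *linear* operator have solutions on all bounded closed convex sets exactly when the operator is pseudomonotone in the sense of Brezis [6]. We assume that a solution exists, ask whether it can be approached, and treat nonlinear operators. Neumann [8] classified the computational strength of nonexpansive fixed point problems, and Hansen [9] measured problems by the number of nested limits they need.

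Our main construction adapts the Cantor scheme of Hurewicz's theorems [10, §§21 and 27]. The new step is to realize that scheme inside the solution set of a single variational inequality. Our algorithms combine shrinking sets [11] with Gold's rule of keeping the first hypothesis not yet refuted [12]. They involve nonconvex subproblems, and we make no claim about their efficiency.

## 2. Preliminaries

Fix a dense sequence $u_1,u_2,\dots$ in $H$. We write $P_C$ for the metric projection and $N_C$ for the normal cone operator. For fixed $s\in(0,2\beta]$, the mapping $R=(I+sM)^{-1}(I-sB)$ is nonexpansive from $C$ to $C$, and $F(R)=(B+M)^{-1}(0)$.

Let $\mathcal L$ be the Banach space of *compact affine maps* $z\mapsto Kz+f$, where $K$ is compact and linear, with norm $\|L\|=\sup_{\|z\|\le1}\|Lz\|$.

**Definition 2.1.** A *method for $A$* is a deterministic rule that may depend in any way on $A$ and on a starting point $x_1\in H$. At step $n$ it asks finitely many questions and outputs $x_{n+1}$, each choice being based on the earlier answers. A question consists of one of the mappings $P_C$, $SP_C$, $RP_C$, a point, and a tolerance $\tau>0$. The answer is the value of that mapping at that point, with error at most $\tau$. Convergence must hold for all admissible answers.

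We call $A$ *solvable* if some method for $A$ converges strongly to a point of $\Theta$ for all $C,S,B,M$ with $\Theta\ne\emptyset$.

The rule need not be continuous or measurable. In our negative results only $S$ varies, so they remain true if the method also knows $C$, $B$ and $M$.

**Definition 2.2.** A set $Y\subset H$ is *tame* if the conditions $v_n\in Y$, $v_n\rightharpoonup x\in H$ and $\limsup\langle Av_n,v_n-x\rangle\le0$ imply
$$\langle Ax,x-z\rangle\le\liminf\langle Av_n,v_n-z\rangle\quad\text{for all }z\in H. \tag{2.1}$$
The operator $A$ is *pseudomonotone* [6] if $H$ is tame. It is *countably pseudomonotone* if $H$ is a countable union of tame sets.

By Minty's standard argument, monotone operators are pseudomonotone, and a closed ball is tame if $A$ is monotone on a larger concentric ball. Adding an element of $\mathcal L$ does not change the tame sets.

We record failures of (2.1) by triples $p=(x_p,y_p,t_p)\in H\times H\times\mathbb R$. Put
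$$j(x)=(x,Ax,\langle Ax,x\rangle),\qquad h_p(z)=\langle y_p,z\rangle-t_p.$$
Then $j$ is norm continuous and $h_{j(x)}(z)=\langle Ax,z-x\rangle$.

A *defect* of $Y$ is a weak limit $p$ of a sequence $j(v_n)$, with $v_n\in Y$, such that $h_p(x_p)\ge0$ and $p\ne j(x_p)$. Continuity of $j$ then gives
$$\liminf\|v_n-x_p\|>0. \tag{2.2}$$
The defect is *strict* if $h_p(x_p)>0$. Any sequence $v_n\rightharpoonup x$ with $\liminf\langle Av_n,x-v_n\rangle>0$ has a subsequence that generates a strict defect.

A nonempty closed set is *(strictly) defective* if each of its nonempty relatively open subsets has a (strict) defect.

**Lemma 2.3.** *A set that is not tame has a defect. If $A$ is not countably pseudomonotone, it has a defective set.*

*Proof.* Suppose that (2.1) fails for $v_n$, $x$ and $z$. Pass to a subsequence that realizes the lower limit and satisfies $j(v_n)\rightharpoonup p$. Then $h_p(x)\ge0$ and $h_p(z)>h_{j(x)}(z)$, so $p$ is a defect.

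Let $W$ be the union of all open sets that can be covered by countably many tame sets. By separability, $W$ has such a cover too. Hence $X=H\setminus W$ is nonempty and closed. If an open set $V$ meets $X$, then $X\cap V$ is not tame, since otherwise $V\subset W$. ∎

A *tree* is a nonempty set $T$ of finite sequences from $\mathbb N=\{0,1,\dots\}$ that is closed under taking initial segments. Its set of infinite branches is $[T]\subset\mathbb N^{\mathbb N}$. Trees form a compact metric space $\mathcal T$ in the product topology.

Suppose that the closed convex sets $K_{T,k}$ decrease to $K_T\neq\emptyset$, and that each $K_{T,k}$ depends on only finitely many coordinates of $T$. Then
$$T\mapsto P_{K_T}u=\lim_kP_{K_{T,k}}u\quad\text{is Borel for every }u. \tag{2.3}$$

**Definition 2.4.** The operator $A$ is *wild* if there are fixed $C,B,M$ with $C$ bounded, nonexpansive mappings $S_T:C\to C$, and an injective weakly continuous map $b\mapsto z_b$ from $\mathbb N^{\mathbb N}$ to $H$, such that:

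- $T\mapsto S_Tu$ is Borel for each $u\in C$;
- the common solution set for $S_T$ is $\Theta_T=\{z_b:b\in[T]\}$.

**Lemma 2.5.** *Let $A$ be wild, and let $\mathcal U$ be the set of trees for which $\Theta_T$ is a singleton.*

*(a) There is no Borel map $\Phi:\mathcal T\times[0,1]\to H$ such that, for each $T\in\mathcal U$, the set $\{\omega:\Phi(T,\omega)\in\Theta_T\}$ has positive measure.*

*(b) No method converges weakly to the common solution for all $T\in\mathcal U$.*

*Proof.* (a) The set $\{(T,z_b):b\in[T]\}$ is an injective Borel image of a closed set, so it is Borel [10, Theorem 15.1]. Given such a $\Phi$, let $\mathcal D$ consist of the trees for which $\Phi(T,\omega)\in\Theta_T$ with positive probability. Then $\mathcal D$ is Borel, contains all trees with exactly one branch, and contains no tree without branches.

It is known that no such set exists, and we recall why. Every Borel set $W\subset\mathbb N^{\mathbb N}$ is a continuous injective image of a closed subset of $\mathbb N^{\mathbb N}$ [10, Theorem 13.7]. The sections of the graph give a continuous map $y\mapsto T_y$, where $T_y$ has one branch for $y\in W$ and none otherwise. Thus every Borel set would be a continuous preimage of $\mathcal D$. This contradicts the strictness of the Borel hierarchy [10, Theorem 22.4].

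(b) Answer each question by the first $u_i$ within the tolerance. There are only countably many finite histories, and by induction each occurs for a Borel set of trees. So every iterate is a Borel function of $T$. The weak limit, taken to be $0$ where it is undefined, is then Borel, and (a) applies. ∎

Part (a) also excludes iterations in exact arithmetic with Borel update rules, even with random choices and countably many nested limits.

The next proof uses the drop theorem [13]. Let $Z$ be closed, let $D$ be a nonempty bounded closed convex set at positive distance from $Z$, and let $y\in Z$. Then some $z\in Z\cap\operatorname{co}(D\cup\{y\})$ satisfies $Z\cap\operatorname{co}(D\cup\{z\})=\{z\}$.

**Lemma 2.6.** *Let $Z\subset H$ be closed but not weakly sequentially closed. There are distinct $z_k\in Z$ with $z_k\rightharpoonup z_\infty\notin Z$ such that, for every $J\subset\mathbb N$,*
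$$Z\cap\overline{\operatorname{co}}\{z_k:k\in J\cup\{\infty\}\}=\{z_k:k\in J\}.$$

*Proof.* After a translation, $0\notin Z$ and $Z$ contains weakly null sequences. The infimum of $\liminf\|y_n\|$ over these sequences is positive, and we scale it to $1$. Diagonalization and the Gram–Schmidt process give $y_n\in Z$ and orthonormal $e_n$ with $\sum\|y_n-e_n\|^2<1$. Thus $\lambda\mapsto\sum\lambda_ny_n$ embeds $\ell^2$ isomorphically in $H$. We call the $\lambda_n$ coordinates.

Let $D_m$ consist of the vectors with $0\le\lambda_n\le3/4$, $\sum\lambda_n\le1$, and $\lambda_n=0$ for $n<m$. Any sequence $d_m\in D_m$ is weakly null and has $\limsup\|d_m\|\le\sqrt{3/4}$. By the choice of scale, some $D=D_m$ has positive distance from $Z$.

For $n\ge m$, let $z_n$ be given by the drop theorem applied to $y_n$. Since $z_n\notin D$, its $n$th coordinate exceeds $3/4$, so the others sum to less than $1/4$. Pass to a weakly convergent subsequence and renumber. The coordinates of its limit $z_\infty$ sum to at most $1/4$, so $z_\infty\in D$.

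A point of the closed hull in the statement is a countable convex combination $v=\sum\mu_kz_k$ over $J\cup\{\infty\}$. If $\mu_k\le1/2$ for all finite $k$, every coordinate of $v$ is at most $3/4$, so $v\in D$. If $\mu_k>1/2$ for a finite $k$, then $v$ lies on a segment from $z_k$ to a point of the first kind. In that case $v\in Z$ forces $v=z_k$. ∎

## 3. Main results

Let $Y_1,Y_2,\dots$ be tame sets that cover $H$. For each $k\ge1$, enumerate the pairs $(Y_m,\overline B(u_i,2^{-k}))$ as $(Y_{k,l},D_{k,l})$, $l\ge1$. Let $\varphi_n(v)$ be the largest of the numbers
$$\|Wu_i-v\|-\|u_i-v\|,\qquad\frac{\langle Av,v-P_Cu_i\rangle}{1+\|Av\|},$$
where $i\le n$ and $W\in\{P_C,SP_C,RP_C\}$.

**Algorithm 1.** Set $Q_0=H$. For $n=1,2,\dots$, proceed as follows.

**Step 1.** Ask for all the values $Wu_i$, $i\le n$, with tolerance $1/n$. Let $\tilde\varphi_n$ be the resulting approximation of $\varphi_n$.

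**Step 2.** Set $Q_n=\{v\in Q_{n-1}:\tilde\varphi_n(v)\le1/n\}$.

**Step 3.** For $k=1,\dots,n$ in turn, let $l_k$ be the least index such that
$$Q_n\cap Y_{k,l_k}\cap D_{1,l_1}\cap\dots\cap D_{k,l_k}\ne\emptyset. \tag{3.1}$$

**Step 4.** Take $x_{n+1}$ in the set (3.1) with $k=n$.

**Theorem 3.1.** *Let $A:H\to H$ be continuous and bounded on bounded sets.*

*(a) If $A$ is countably pseudomonotone, Algorithm 1 converges strongly to a point of $\Theta$ whenever $\Theta\ne\emptyset$.*

*(b) If $A$ has a defective set, then for every $\varepsilon>0$ there is $L\in\mathcal L$ with $\|L\|<\varepsilon$ such that $A+L$ is wild. If $A$ has a strictly defective set, then $A$ itself is wild.*

*Consequently, $A+L$ is solvable for every $L\in\mathcal L$ if and only if $A$ is countably pseudomonotone.*

*Proof.* The last assertion follows from (a), (b) and Lemmas 2.3 and 2.5.

**(a)** We have $\varphi_n\le0$ on $\Theta$ and $|\tilde\varphi_n-\varphi_n|\le1/n$. Hence $\Theta\subset Q_n$, and $\varphi_n\le2/n$ on $Q_n$. Step 3 is well defined because, for each $k$, the sets $Y_{k,l}\cap D_{k,l}$ cover $H$.

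Suppose that $v_n\in Q_n$ and that $v_n\rightharpoonup v$ along a subsequence. The expression $\|Wu_i-v_n\|^2-\|u_i-v_n\|^2$ is affine in $v_n$, so $\|Wu_i-v\|\le\|u_i-v\|$ for all $i$. Letting $u_i$ approach $v$ gives $Wv=v$. Therefore
$$v\in C\cap F(S)\cap(B+M)^{-1}(0). \tag{3.2}$$
Since the $P_Cu_i$ are dense in $C$, we also have $\limsup\langle Av_n,v_n-z\rangle\le0$ along the subsequence for all $z\in C$, including $z=v$. If the $v_n$ lie in one tame set, (2.1) now gives $v\in\Theta$.

We show by induction that $l_k$ is eventually constant and that, for the final indices,
$$\Theta^k:=\Theta\cap D_{1,l_1}\cap\dots\cap D_{k,l_k}\neq\emptyset.$$
Start with $\Theta^0=\Theta$. Once $l_1,\dots,l_{k-1}$ are constant, $l_k$ is nondecreasing in $n$. It is bounded by any $l$ for which $Y_{k,l}\cap D_{k,l}$ meets $\Theta^{k-1}$, so it becomes constant. Choose $v_n$ in (3.1). By the preceding paragraph, a weak cluster point of this bounded sequence lies in $\Theta^k$.

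The closed sets $\Theta^k$ decrease and their diameters tend to zero, so they meet in a point $x^*$. For large $n$, both $x_{n+1}$ and $x^*$ lie in $D_{k,l_k}$. Thus $x_n\to x^*$.

**(b)** For $L\in\mathcal L$ put
$$h_p^L(z)=h_p(z)+\langle Lx_p,z-x_p\rangle.$$
On bounded sets this is weakly continuous in $p$ and in $z$ separately. Also $h_p^L(x_p)=h_p(x_p)$.

Let $\Xi=\{0,1\}^{\mathbb N}$, and let $\Xi^*$ consist of the sequences with infinitely many ones. We shall construct $L$, a closed ball $U$, and a weakly continuous map $\xi\mapsto p_\xi$ on $\Xi$. Writing $G=A+L$, $z_\xi=x_{p_\xi}$ and $g_\xi=h^L_{p_\xi}$, we require:

- **(P1)** All $z_\xi$ lie in $U$, and $G$ has no zero in $U$.
- **(P2)** $g_\xi(z_\xi)\ge0$, and $g_\xi(z_\eta)>0$ for $\eta\ne\xi$.
- **(P3)** If $\xi\in\Xi^*$, then $g_\xi(z)=\langle Gz_\xi,z-z_\xi\rangle$.
- **(P4)** If $\xi\notin\Xi^*$, then either $g_\xi(z_\xi)>0$, or $\nabla g_\xi$ and $Gz_\xi$ are linearly independent.

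*Part 1: the construction.* Let $X$ be defective. Choose $\bar x\in X$ and a constant map $L$ with $\|L\|<\varepsilon$ and $A\bar x+L\bar x\ne0$. On some closed ball $U$ about $\bar x$,
$$\inf_{z\in U}\|Az+Lz\|>0. \tag{3.3}$$
For an open ball $V\subset U$, let $\Gamma(V)$ be the weak closure of $j(X\cap V)$. Put $V_\emptyset=\operatorname{int}U$. The set $\Gamma=\Gamma(V_\emptyset)$ is weakly compact, and we fix a metric for its weak topology. Let $O_\emptyset=\Gamma$, and let $p_\emptyset$ be a defect of $X\cap V_\emptyset$.

We treat the finite binary words $w$ in order of length. When $w$ is reached, we have an open ball $V_w$, a defect $p_w$ of $X\cap V_w$, and an open neighborhood $O_w$ of $p_w$ in $\Gamma$.

We also maintain a closed ball $\mathcal B\subset\mathcal L$ of positive radius. Its elements have norm less than $\varepsilon$ and satisfy (3.3) and all conditions imposed so far. Every condition will be open in $L$. To impose one, it suffices to find an interior point of $\mathcal B$ that satisfies it. We then replace $\mathcal B$ by a sufficiently small ball about that point, of at most half the radius.

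Write $p_w=(x,y,t)$. The first condition is
$$p_w\text{ is strict, or }y+Lx\text{ and }Ax+Lx\text{ are linearly independent.} \tag{3.4}$$
If $p_w$ is not strict, then $t=\langle y,x\rangle$, so $d=y-Ax\ne0$. Adding a small constant to $L$ puts $Ax+Lx$ outside $\mathbb Rd$, which gives (3.4).

Next, let $L$ be the center of the current ball. Take $v_n\in X\cap V_w$ with $j(v_n)\rightharpoonup p_w$ and $v_n\ne x$. Put $e_n=(v_n-x)/\|v_n-x\|$ and
$$L_nz=Lz-\theta\Big\langle z-\frac{x+v_n}2,e_n\Big\rangle e_n,$$
where $\theta>0$ is so small that every $L_n$ is interior to $\mathcal B$. Then
$$h^{L_n}_{p_w}(v_n)=h^L_{p_w}(v_n)+\frac\theta2\|v_n-x\|^2,\qquad
h^{L_n}_{j(v_n)}(x)=h^L_{j(v_n)}(x)+\frac\theta2\|v_n-x\|^2.$$
In both formulas the first term on the right tends to $h_{p_w}(x)\ge0$. By (2.2), we can fix $n$ so that both expressions are positive and $j(v_n)\in O_w$.

As a ball $V$ shrinks to $v_n$, the set $\Gamma(V)$ shrinks to $j(v_n)$ *in norm*. Hence, uniformly in $p\in\Gamma$ and $q\in\Gamma(V)$, the numbers $h_p^{L_n}(x_q)$ and $h_q^{L_n}(x_p)$ approach $h_p^{L_n}(v_n)$ and $h^{L_n}_{j(v_n)}(x_p)$. These limits are continuous in $p$ and positive at $p_w$. So there are an open ball $V_{w1}$ about $v_n$ and an open neighborhood $O_{w0}$ of $p_w$ such that
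$$\inf\big\{h_p^L(x_q),\,h_q^L(x_p):\ p\in\overline{O_{w0}},\ q\in\Gamma(V_{w1})\big\}>0 \tag{3.5}$$
holds for $L=L_n$. We impose (3.5) as the second condition.

We take these sets so small that $\overline{V_{w1}}\subset V_w$, $\Gamma(V_{w1})\subset O_w$ and $\overline{O_{w0}}\subset O_w$. Put $p_{w0}=p_w$ and $V_{w0}=V_w$. Choose a defect $p_{w1}$ of $X\cap V_{w1}$ and an open neighborhood $O_{w1}$ of it with closure in $O_w$. We also require $V_{w1}$, $O_{w0}$ and $O_{w1}$ to have diameter at most $2^{-|w|}$. This completes the treatment of $w$.

Let $L$ be the common point of the balls $\mathcal B$, and let $p_\xi=\lim_kp_{\xi|k}$ in $\Gamma$. The conditions on the sets $O_w$ show that this limit exists and is continuous in $\xi$. It lies in $\overline{O_w}\cap\Gamma(V_w)$ for every initial segment $w$ of $\xi$.

Property (P1) follows from (3.3). If $\xi\in\Xi^*$, the balls $V_{\xi|k}$ shrink to a point, so $p_\xi=j(z_\xi)$, which is (P3). Otherwise $p_\xi$ is one of the defects $p_w$, and (3.4) gives (P4). In both cases $g_\xi(z_\xi)\ge0$. The rest of (P2) is (3.5) for the longest common initial segment of $\xi$ and $\eta$.

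If $X$ is strictly defective, then $A$ does not vanish identically on $X$, so we can start with $L=0$. Choosing only strict defects, we can take $\theta=0$ throughout. All the balls $\mathcal B$ are then centered at $0$, and the final $L$ is $0$.

*Part 2: the variational inequality.* Let $U'$ be the closed ball with the same center as $U$ and twice its radius. For nonempty closed $E\subset\Xi$, define
$$C=\{z\in U':g_\xi(z)\ge0\ \ \forall\xi\in\Xi\},\qquad K(E)=\overline{\operatorname{co}}\{z_\xi:\xi\in E\}.$$
By (P1) and (P2), $K(E)\subset C\cap U$. We claim that
$$SOL(C,G)\cap K(E)=\{z_\xi:\xi\in E\cap\Xi^*\}. \tag{3.6}$$
The inclusion $\supset$ follows from (P3). Conversely, let $z\in K(E)$ be a solution. It is the barycenter of the points $z_\eta$ under a probability measure $\mu$ on $E$, so
$$g_\xi(z)=\int_Eg_\xi(z_\eta)\,d\mu(\eta).$$

Suppose that $g_\xi(z)>0$ for all $\xi$. The minimum over $\Xi$ is then positive and the gradients are bounded, so $z$ is interior to $C$. This forces $Gz=0$, contrary to (P1). Hence $g_\xi(z)=0$ for some $\xi$. By (P2), $\mu$ is concentrated at $\xi$, so $\xi\in E$ and $z=z_\xi$.

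Suppose that $\xi\notin\Xi^*$. By (P4) there is $v$ with
$$\langle\nabla g_\xi,v\rangle>0>\langle Gz,v\rangle.$$
For $\eta$ in an open neighborhood of $\xi$ we have $\langle\nabla g_\eta,v\rangle>0$. Outside that neighborhood, $g_\eta(z)$ has a positive lower bound. Thus $z+rv\in C$ for small $r>0$, which contradicts $z\in SOL(C,G)$. This proves (3.6).

*Part 3: trees.* Identify $b\in\mathbb N^{\mathbb N}$ with $0^{b_0}1\,0^{b_1}1\cdots\in\Xi^*$, and code finite sequences in the same way. By (P2) and (P3), $b\mapsto z_b$ is injective.

Let $E_{T,k}$ consist of those $\xi$ for which every initial segment that ends in $1$ and has length at most $k$ codes an element of $T$. These closed sets decrease with $k$ and contain the zero sequence. Put
$$K_T=\bigcap_kK(E_{T,k}),\qquad S_T=P_{K_T},\qquad B=0,\qquad M=N_C.$$
By (3.6), $\Theta_T=\{z_b:b\in[T]\}$. Together with (2.3), this shows that $G$ is wild. ∎

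The perturbation cannot be omitted in general. Let $Ax=(1+\|x\|)e$ with $e\ne0$. This operator has the same solutions as the constant operator $e$, so it is solvable. Yet the sequences $x+re_n$, with $e_n$ orthonormal and $r>0$, show that $H$ is defective.

We now turn to the stronger conclusion sought in [1]. Fix both $A$ and $C$, let methods depend on both, and put $Z=SOL(C,A)$.

**Algorithm 2.** Compute $Q_n$ as in Algorithm 1. Take $x_{n+1}\in Z\cap Q_n$ with
$$\|x_{n+1}-x_1\|\le\operatorname{dist}(x_1,Z\cap Q_n)+1/n.$$

**Theorem 3.2.** *Consider all $S,B,M$ and $x_1\in H$ for which $\Theta$ has a unique nearest point $P_\Theta x_1$. The following are equivalent.*

*(a) $Z$ is weakly sequentially closed.*

*(b) Algorithm 2 converges strongly to $P_\Theta x_1$ on all these instances.*

*(c) Some method converges weakly to $P_\Theta x_1$ on all these instances.*

*Proof.* Assume (a). We have $\limsup\|x_n-x_1\|\le\|P_\Theta x_1-x_1\|$. Every weak cluster point lies in $\Theta$ by (a) and (3.2), so it equals $P_\Theta x_1$. Weak convergence and the bound on the norms give (b). Clearly (b) implies (c).

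Suppose that (a) fails, and take $z_k$ from Lemma 2.6. We may assume that $\|z_k-z_\infty\|\to\rho>0$. The affine functions
$$\psi_k(a)=\|z_k-a\|^2-\|z_\infty-a\|^2-\rho^2$$
tend to zero pointwise, while the norms of their gradients tend to $2\rho$. Hence each closed set $\{a:\psi_k(a)\le0\ \forall k\ge m\}$ has empty interior. By Baire's theorem there is $x_1$ with $\psi_k(x_1)>0$ infinitely often. After passing to a subsequence, the distances $\|z_k-x_1\|$ are strictly decreasing.

Let $\Delta$ be the closed convex hull of all the $z_k$, and let $\Delta_k$ be the closed hull with $z_k$ omitted. For $t=(t_k)_{k\ge1}$ with $0\le t_k\le2^{-k-1}$, put
$$S_t=\Big(1-\sum_{k\ge1}t_k\Big)P_\Delta+\sum_{k\ge1}t_kP_{\Delta_k},\qquad B=0,\qquad M=N_C.$$
Each of these projections satisfies $\|Px-z_0\|^2\le\|x-z_0\|^2-\|x-Px\|^2$. It follows that $F(S_t)=\Delta\cap\bigcap_{t_k>0}\Delta_k$, and so
$$\Theta=\{z_0\}\cup\{z_k:t_k=0\}.$$
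The nearest point is $z_0$ if all weights are positive, and it is $z_k$ if only $t_k$ vanishes. Since $z_0\notin\Delta_0$, there is a continuous affine function $g$ with $g(z_0)=0$ and $g\ge3$ on $\Delta_0$.

Run a method satisfying (c), starting with all weights positive. Always answer exactly for the current $t$, and alternate two moves.

1. Wait for a new output with $g<1$. Then set to zero a weight $t_k$ that has not yet been changed, with $k$ large.
2. Wait for a new output with $g>2$. Then give $t_k$ a small positive value.

We have $\|S_tx-S_{t'}x\|\le\operatorname{diam}(\Delta)\|t-t'\|_1$. So the $i$th change can be made to alter $S_t$ by at most $2^{-i}$ times every tolerance used before it. All earlier answers then remain admissible, and (c) ensures that every wait ends.

The limiting weights are all positive, and the whole run is admissible for them. But its outputs do not converge weakly, which contradicts (c). ∎

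**Corollary 3.3.** *The conditions of Theorem 3.2 hold for $A+L$, for all $L\in\mathcal L$ and all $C$, if and only if $A$ is pseudomonotone.*

*Proof.* For a pseudomonotone operator, (2.1) shows that weak limits of solutions are solutions.

If $A$ is not pseudomonotone, some open ball $V_\emptyset$ has a defect $p_\emptyset$. Repeat Part 1 above with $X=H$ and $U=\overline{V_\emptyset}$. Drop the bound on $\|L\|$, and start from a constant $L$ large enough for (3.3). Treat only the words $0^k$, so that no further defects are needed.

Let $p_k$ be the triple $j(v_n)$ selected at $0^k$, and let $p_\infty=p_\emptyset$. Then (P1)–(P4) hold with $\Xi=\mathbb N\cup\{\infty\}$ and $\Xi^*=\mathbb N$. By Part 2, every $z_k$ is a solution and the weak limit $z_\infty$ is not. ∎

The remaining corollaries involve no compact perturbation.

**Corollary 3.4.** *There is $\lambda^*\in[-\infty,\infty]$ such that $A+\lambda I$ is solvable for $\lambda>\lambda^*$ and wild for $\lambda<\lambda^*$.*

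*Proof.* Let $\lambda^*$ be the supremum of those $\mu$ for which $A+\mu I$ is not countably pseudomonotone. Theorem 3.1(a) covers $\lambda>\lambda^*$. For $\lambda<\lambda^*$, choose such a $\mu>\lambda$ and a defective set $X$ for $A+\mu I$. If $v_n\rightharpoonup x$ generates a defect for $A+\mu I$, then by (2.2),
$$\liminf\langle(A+\lambda I)v_n,x-v_n\rangle\ge(\mu-\lambda)\liminf\|v_n-x\|^2>0.$$
So $X$ is strictly defective for $A+\lambda I$. ∎

**Corollary 3.5.** *A bounded linear operator is solvable if and only if it is the sum of a monotone and a compact linear operator. Every other bounded linear operator $A$ is wild, with a set $C$ for which $SOL_D(C,A)\ne\emptyset$. For $A=-I$, each $S_T$ can be an orthogonal projection onto a subspace of codimension at most one.*

*Proof.* Sufficiency follows from Theorem 3.1(a).

Consider $A=-I$. Take an orthonormal basis $(e_s)$ indexed by the finite sequences from $\mathbb N$, and put $e=e_\emptyset$ and
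$$C=\{te+u:\ u\perp e,\ 1\le t\le2,\ \|u\|\le2-t\}.$$
For $y=te+u\in C$ we have $\langle-y,y-2e\rangle=t(2-t)-\|u\|^2\ge0$. Thus $2e\in SOL_D(C,-I)$.

A point $x=e+u\in C$ with $u\perp e$ is a solution exactly when $\|u\|=1$. Necessity follows by testing with $2e$. Conversely, if $\|u\|=1$, then $\langle x,y\rangle\le2=\|x\|^2$ on $C$.

Define a closed convex subset of $C$ by
$$\Delta=\Big\{\sum_s2^{-|s|/2}\mu_se_s:\ \mu_\emptyset=1,\ \mu_s\ge0,\ \sum_n\mu_{sn}\le\mu_s\Big\}.$$
For its points, $\|x-e\|^2=\sum_{k\ge1}2^{-k}\sum_{|s|=k}\mu_s^2\le1$. Equality holds exactly at the points $z_b=\sum_{k\ge0}2^{-k/2}e_{b|k}$, $b\in\mathbb N^{\mathbb N}$.

Fix positive square-summable numbers $\gamma_s$, and put $a_T=\sum_{s\notin T}\gamma_se_s$. The orthogonal projection $S_T$ onto $a_T^\perp$ is Borel in $T$, and it maps $C$ into $C$ because $a_T\perp e$. With $B=0$ and $M=N_\Delta$, we obtain $\Theta_T=\{z_b:b\in[T]\}$.

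Now let $A$ be any bounded linear operator that is not monotone plus compact. By the spectral theorem for $A+A^*$, we have $\langle Ax,x\rangle\le-c\|x\|^2$ on an infinite-dimensional subspace, for some $c>0$. In that subspace, choose inductively orthogonal vectors $f_s$ with $\langle Af_s,f_{s'}\rangle=-\delta_{ss'}$. Their norms are bounded above and away from zero.

So $Je_s=f_s$ defines an isomorphic embedding with $J^*AJ=-I$. It carries the primal and dual solutions of $(C,-I)$ onto those of $(JC,A)$. Take $B=0$, $M=N_{JC}$, and let $S_T$ be the projection onto $J(\Delta\cap\bigcap_{s\notin T}e_s^\perp)$. By (2.3), $A$ is wild. ∎

**Corollary 3.6.** *(a) Let $A$ be continuously Fréchet differentiable. If every $A'(x)$ is strongly monotone plus compact, then $A$ is solvable. If some $A'(x)$ is not monotone plus compact, then $A$ is wild.*

*(b) Let $\Omega\subset\mathbb R^d$ be nonempty, bounded and open. Let $a:\mathbb R^d\to\mathbb R^d$ be continuous with at most linear growth. Suppose that $Ax=a\circ x$ on $L^2(\Omega;\mathbb R^d)$, or that $\langle Ax,v\rangle=\int_\Omega a(\nabla x)\cdot\nabla v$ on $H_0^1(\Omega)$. Then $A$ is solvable if $a$ is monotone, and wild otherwise.*

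*Proof.* (a) In the first case, $A$ is locally a monotone operator plus a compact linear one. So countably many tame balls cover $H$.

In the second case, there are $c>0$, orthonormal $e_n$, and a closed ball $X$ on which $\langle A'(\cdot)e_n,e_n\rangle\le-c$ for all $n$. For $x$ interior to $X$ and small $r>0$, the points $v_n=x+re_n$ satisfy $\liminf\langle Av_n,x-v_n\rangle\ge cr^2$. Thus $X$ is strictly defective.

(b) If $a$ is monotone, so is $A$. Otherwise there are $\zeta,\eta$ with
$$c=(a(\zeta-\eta)-a(\zeta+\eta))\cdot\eta>0.$$
Every open ball of $H$ contains a function $x$ such that $x=\zeta$, respectively $\nabla x=\zeta$, on a cube $W\subset\Omega$. To obtain one, modify a smooth function near a point. Put
$$\phi_n(s)=\min\{n^{-1}\operatorname{dist}(n\eta\cdot s,\mathbb Z),\ \operatorname{dist}(s,\mathbb R^d\setminus W)\}.$$
The gradients $\nabla\phi_n$ are uniformly bounded, supported in $W$, and weakly null. They take each of the values $\pm\eta$ on a set whose measure tends to $|W|/2$.

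Let $v_n=x+\nabla\phi_n$, respectively $v_n=x+\phi_n$. If $W$ is small, these points stay in the given ball. Moreover, $\langle Av_n,x-v_n\rangle\to c|W|/2>0$. So $H$ is strictly defective. ∎

The classes in Theorem 3.1 and Corollary 3.3 differ. On $\ell^2$, the operator $Ax=(\sin x_i)_i$ is countably pseudomonotone by the proof of Corollary 3.6(a). The sequence $\frac{3\pi}2e_n$ shows that it is not pseudomonotone.

## 4. Conclusions

For methods that know the operator, and up to compact affine perturbations, we have determined what can replace monotonicity in the common solution problem. Brezis pseudomonotonicity is necessary and sufficient for reaching the nearest common solution when it is unique. Its countable version is necessary and sufficient for reaching some common solution. Outside the latter class, even weak convergence, randomization and nested limits do not yield a Borel procedure.

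For linear operators the criterion needs no perturbation, and solvability of the dual inequality does not weaken it. For a general nonlinear operator, we have not found a criterion without perturbation at the threshold value $\lambda^*$ of Corollary 3.4.
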